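# A Short Proof That Gittins Is Tail-Optimal in the M/G/1 with Nicely Heavy-Tailed Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scully and van Kreveld proved that in an M/G/1 queue with load $\rho<1$, the response time $T$ under the Gittins policy satisfies $\mathbf P[T>t]\sim\mathbf P[X>(1-\rho)t]$. The assumption is that the job size $X$ is nicely heavy-tailed: its tail is of intermediate regular variation, with finite Matuszewska indices below $-1$. Their proof rests on an exact analysis of age-based policies and on moment bounds for busy periods.

We give a short proof of the same theorem from first principles. It combines one inequality for the Gittins rank with work conservation, the law of large numbers, and an exponential martingale. The same inequality, together with classical large deviations arguments, also gives a short proof of their classification of Gittins for nicely light-tailed (Class I) job sizes.

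## 1 Introduction

When a scheduler knows the job size distribution but not the individual sizes, the Gittins policy minimizes mean response time in the M/G/1 [5]. Scully and van Kreveld [15] determined what this policy does to the tail of response time. Their main theorem says that for nicely heavy-tailed job sizes, Gittins is always tail-optimal. For nicely light-tailed job sizes it may be optimal, pessimal, or intermediate.

The heavy-tailed theorem has a simple meaning: a long response time almost always belongs to a large job, which is served at rate $1-\rho$. The known proof is much less simple, because a job's Gittins rank can rise and fall many times as the job ages.

**Question 1.1.** How much must one know about the Gittins rank function to find the response time tail?

We show that little is needed. In the heavy-tailed case, every stretch of $Kx$ ages contains a rank worse than any that a job of size $x$ ever has, where $K$ is a constant. This has two effects. A large job meets a bad rank shortly before it finishes, so it must yield to nearly all arriving work. A small job is delayed by any other job for only a time proportional to its own size.

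We provide the following proofs.

- *Heavy-tailed case:* every age-based policy with this spacing property is tail-optimal (Section 6), and Gittins has the property (Section 7). These two sections are the entire proof of the main theorem.
- *Light-tailed case:* we find the decay rate of every age-based policy with an upper semicontinuous rank function (Section 8), and deduce the classification of Gittins (Section 9).
- *Other rank functions:* the heavy-tailed argument also yields the general three-parameter criterion of [15] (Appendix A).

We do not revisit the results of [15] on modified Gittins policies.

## 2 Prior Work

### 2.1 The Earlier Proof for Heavy Tails

The only earlier proof of the main theorem that we know of is that of [15]. It starts from the SOAP response time formula [14] and the busy period moment bounds of [16], which reduce tail optimality to two conditions on segments of jobs. It then verifies these conditions for a three-parameter family of rank functions. Finally, it places Gittins in that family, using an optimal stopping game [12] and estimates from heavy-traffic analysis [13]. Our proof invokes none of these results.

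### 2.2 Ideas We Borrow

Splitting on the size of a tagged job and truncating the other jobs is an established method for heavy tails. See Guillemin, Robert and Zwart [6] for processor sharing, and Nuyens, Wierman and Zwart [9] for policies favoring short jobs. Lemma 6.2 is a truncation bound in the style of Resnick and Samorodnitsky [11].

That old jobs regain priority one at a time is the observation behind the "recycled" jobs of [14]. Locating peaks of the rank function is the strategy of [15, 16]. The function minimized in Lemma 7.1 is, up to scaling, the cost in the game of [12], and the lemma is a relative of the time-per-completion bound in [15, Section 8]. What we add is a direct form of that bound, and the observation that it suffices for a sample-path proof.

For light tails, Lemma 8.1 adapts the change of measure that Nuyens and Zwart [10] use for priority queues. The passage to the limit in Section 8 follows Mandjes and Nuyens [8] and [15]. The link between Gittins and mean remaining size is due to Aalto, Ayesta and Righter [1, 2].

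## 3 Model, SOAP Policies, and the Gittins Policy

We study a stationary preempt-resume M/G/1 with arrival rate $\lambda$, job size $X>0$, and load $\rho=\lambda\mathbf E[X]<1$. Let $\overline F(t)=\mathbf P[X>t]$ and $x_{\max}=\inf\{t:\overline F(t)=0\}$. A job's *age* is the service it has received.

**Definition 3.1.** A *SOAP policy* is given by a rank function $r:[0,x_{\max})\to\mathbb R$. A job of age $a$ has rank $r(a)$. The lowest rank is served, and ties go to the earliest arrival.

As in [14, 15], rank functions are piecewise continuous and piecewise monotonic, so that the policy is well defined. The rule is understood as the limit of serving one job at a time in small quanta, so only tied jobs with increasing ranks share the server. In particular:

- **(R1)** A job moves past age $a$ only when no job present has rank below $r(a)$.
- **(R2)** A job's rank can fall only while that job is served alone.

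**Definition 3.2.** The *Gittins policy* is the SOAP policy with
$$r(a)=\inf_{b>a}\varphi(a,b),\qquad \varphi(a,b)=\frac{\int_a^b\overline F(u)\,du}{\overline F(a)-\overline F(b)}.$$
Letting $b\to\infty$ shows that $r(a)\le m(a)$, where $m(a)=\varphi(a,\infty)=\mathbf E[X-a\mid X>a]$.

We add a tagged job at time $0$. It has size $X$ and response time $T$, and it finds work $W$ in the system. Let $A_h[u,v]$ be the sum of $\min\{\text{size},h\}$ over the other jobs arriving in $[u,v]$. Write $A_h(t)=A_h[0,t]$ and $A=A_\infty$. Then $X$, $W$ and the arrivals after time $0$ are independent.

## 4 Heavy-Tailed Job Sizes

### 4.1 Background on Heavy-Tailed Job Sizes

**Definition 4.1** ([15]). We call $X$ *nicely heavy-tailed* if $x_{\max}=\infty$ and:

1. $\lim_{\varepsilon\downarrow0}\liminf_{x\to\infty}\overline F((1+\varepsilon)x)/\overline F(x)=1$;
2. the Matuszewska indices of $\overline F$ lie in $(-\beta,-\alpha)$ for some $\beta\ge\alpha>1$.

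We use part 2 only through its standard consequence [4, Section 2.2]: for some constant $C$,
$$C^{-1}(y/x)^{-\beta}\le \frac{\overline F(y)}{\overline F(x)}\le C(y/x)^{-\alpha}\qquad(y\ge x\ge1).\tag{4.1}$$

**Definition 4.2** ([15]). A policy is *tail-optimal* if $\mathbf P[T>t]/\overline F((1-\rho)t)\to1$ as $t\to\infty$.

### 4.2 Results for Heavy-Tailed Case

Let $w_x=\sup_{a<x}r(a)$, the worst rank that a job of size $x$ ever has.

**Condition 4.3.** There is a constant $K\ge1$ such that for all $x\ge1$, every closed interval of ages of length $Kx$ contains an age with rank greater than $w_x$.

**Theorem 4.4.** For nicely heavy-tailed job sizes, every SOAP policy satisfying Condition 4.3 is tail-optimal.

**Theorem 4.5** (main theorem; [15, Theorem 4.7]). For nicely heavy-tailed job sizes, Gittins is tail-optimal.

## 5 Light-Tailed Job Sizes

### 5.1 Background on Light-Tailed Job Sizes

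**Definition 5.1** ([15]). Let $\bar\theta=\sup\{\theta:\mathbf E[e^{\theta X}]<\infty\}$. We call $X$ *nicely light-tailed* if $\bar\theta=\infty$, or if $0<\bar\theta<\infty$ and $\mathbf E[e^{\bar\theta X}]=\infty$.

The *decay rate* of $V$ is $d(V)=\lim_{t\to\infty}-t^{-1}\log\mathbf P[V>t]$. A policy is *log-tail-optimal* if it maximizes $d(T)$ among work-conserving policies. It is *log-tail-pessimal* if it minimizes $d(T)$, and *log-tail-intermediate* otherwise.

Let $\kappa_a(\theta)=\lambda(\mathbf E[e^{\theta\min\{X,a\}}]-1)$. For $0<b\le x_{\max}$, convexity and Definition 5.1 give a unique root $\theta_b\in(0,\bar\theta)$ or, for finite $b$, $\theta_b\in(0,\infty)$, of $\kappa_b(\theta)=\theta$. Write $\kappa=\kappa_{x_{\max}}$ and $\theta^*=\theta_{x_{\max}}$, so that $\theta^*<\bar\theta$. We use two classical facts.

- **(F1)** The workload $W_b=\sup_{s\ge0}(A_b[-s,0]-s)$ has decay rate $\theta_b$ (Cramér–Lundberg; [3, Chapter XIII]). In particular, $d(W)=\theta^*$.
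- **(F2)** No work-conserving policy has $d(T)>\theta^*$ [17].

### 5.2 Results for Light-Tailed Case

Let $a^*$ be the least age at which $r$ attains its global maximum, or $x_{\max}$ if there is no maximum. Define
$$D(a)=\max_{0\le\theta\le\theta^*}\bigl(\theta-\kappa_a(\theta)\bigr).$$

**Theorem 5.2.** For nicely light-tailed job sizes, a SOAP policy with upper semicontinuous rank function has $d(T)=D(a^*)$. It is log-tail-optimal if $a^*=0$, log-tail-intermediate if $0<a^*<x_{\max}$, and log-tail-pessimal if $a^*=x_{\max}$.

Write $X\in\mathsf{NBUE}$ if $m(0)\ge m(a)$ for all $a<x_{\max}$. Write $X\in\mathsf{ENBUE}$ if some $a_0<x_{\max}$ has $m(a_0)\ge m(a)$ for all $a\in[a_0,x_{\max})$.

**Theorem 5.3** ([15, Section 5]). For nicely light-tailed job sizes, Gittins is log-tail-optimal if $X\in\mathsf{NBUE}$, log-tail-intermediate if $X\in\mathsf{ENBUE}\setminus\mathsf{NBUE}$, and log-tail-pessimal if $X\notin\mathsf{ENBUE}$.

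### 5.3 Proof Organization

Sections 6, 7, 8 and 9 prove Theorems 4.4, 4.5, 5.2 and 5.3, respectively. A reader interested only in the main theorem can stop after Section 7.

## 6 Heavy-Tailed Job Sizes: Tail Asymptotics of SOAP Policies

In this section $X$ is nicely heavy-tailed and Condition 4.3 holds.

### 6.1 Large Jobs Are Slow

**Proposition 6.1.** $\liminf_{t\to\infty}\mathbf P[T>t]/\overline F((1-\rho)t)\ge1$.

*Proof.* Fix $\varepsilon\in(0,\rho)$ and choose $h\ge1$ with $\lambda\mathbf E[\min\{X,h\}]>\rho-\varepsilon$. By the strong law of large numbers,
$$M=\sup_{u\ge0}\bigl((\rho-\varepsilon)u-A_h(u)\bigr)$$
is almost surely finite. It is also independent of $X$.

Suppose $X>Kh+1$. Condition 4.3 gives an age $c\in[X-Kh-1,X-1]$ with $r(c)>w_h$. Let $\tau\le T$ be the time at which the tagged job moves past age $c$. By (R1), every job present at that time has rank above $w_h$, and hence age at least $h$. So each job that arrived in $(0,\tau]$ has finished or received $h$ units of service, and
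$$\tau\ge c+A_h(\tau)\ge c+(\rho-\varepsilon)\tau-M.\tag{6.1}$$
Therefore $X\le(1-\rho+\varepsilon)T+M+Kh+1$, which also holds trivially when $X\le Kh+1$. It follows that
$$\mathbf P[T>t]\ge\overline F((1-\rho+2\varepsilon)t)\;\mathbf P[M+Kh+1\le\varepsilon t].$$
The last factor tends to $1$. Now let $\varepsilon\downarrow0$ and use Definition 4.1(1). ∎

### 6.2 Small Jobs Are Rarely Slow

Fix $\rho'\in(\rho,1)$ and $\gamma\in(0,\alpha-1)$. Then $\mathbf E[X^{1+\gamma}]<\infty$ by (4.1). Let
$$S_h=\sup_{u\ge0}\bigl(A_h(u)-\rho'u\bigr).$$

**Lemma 6.2.** For all sufficiently large $h$ and all $n>0$, we have $\mathbf P[S_h\ge nh]\le h^{-\gamma n}$.

*Proof.* Let $Y=\min\{X,h\}$ and $\theta=\gamma\log(1+h)/h$. Concavity of the logarithm gives $\theta Y\le\gamma\log(1+Y)$, so
$$\frac{e^{\theta Y}-1}{\theta}\le Ye^{\theta Y}\le X(1+X)^\gamma.$$
As $h\to\infty$, the left side tends to $X$. By dominated convergence, $\lambda\mathbf E[e^{\theta Y}-1]\le\rho'\theta$ for large $h$. Then $\exp(\theta(A_h(u)-\rho'u))$ is a positive supermartingale starting at $1$. The maximal inequality gives $\mathbf P[S_h\ge nh]\le e^{-\theta nh}=(1+h)^{-\gamma n}$. ∎

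**Proposition 6.3.** There is $\delta>0$ such that $\mathbf P[T>t,\,X\le\delta t]=o(\overline F(t))$.

*Proof.* Put $x=\delta t$ and $h=Kx$, with $t$ large enough that $x\ge1$. Call a job *low* while its rank is at most $w_x$. Suppose $X\le x$ and $T>t$. The tagged job is then low throughout $[0,t]$. Let $-s\le0$ be the start of the longest time interval ending at $t$ during which some low job is always present.

Between times $-s$ and $t$ the server is busy, and by (R1) it serves only low jobs. A job that is not low gets no further service in this period. By Condition 4.3, each job therefore receives at most $h$ units of service in the period.

Just before time $-s$ no job is low. So a job that arrived before $-s$ is served in the period only if its rank falls at time $-s$, and by (R2) there is at most one such job. Let $R\le h$ be the service it receives, with $R=0$ if there is none. Adding up the service given to the tagged job, this old job, and the arrivals, we obtain
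$$s+t\le x+R+A_h[-s,t].\tag{6.2}$$
Since $x+R\le2h$, this implies
$$A_h[-s,t]-\rho'(s+t)\ge(1-\rho')t-2h=nh,\qquad\text{where } n=\frac{1-\rho'}{K\delta}-2.$$
The left side is at most $\sup_{u\ge0}(A_h[t-u,t]-\rho'u)$. This supremum is distributed as $S_h$, because Poisson arrivals read backward from $t$ are again Poisson.

Choose $\delta$ so small that $\gamma n>\beta$. Lemma 6.2 bounds the probability by $(K\delta t)^{-\gamma n}=o(t^{-\beta})$, which is $o(\overline F(t))$ by (4.1). ∎

### 6.3 Combining the Bounds

*Proof of Theorem 4.4.* Take $\delta$ from Proposition 6.3 and $\varepsilon\in(0,1-\rho)$. If $T>t$, work conservation gives $W+X+A(t)\ge t$. Hence
$$\mathbf P[T>t,\ \delta t<X\le(1-\rho-\varepsilon)t]\le\overline F(\delta t)\,\mathbf P[W+A(t)\ge(\rho+\varepsilon)t].\tag{6.3}$$
The first factor is $O(\overline F(t))$ by (4.1). The second tends to $0$ by the law of large numbers. Together with Proposition 6.3, this gives
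$$\mathbf P[T>t]\le\overline F((1-\rho-\varepsilon)t)+o(\overline F(t)).$$
Divide by $\overline F((1-\rho)t)\ge\overline F(t)$, let $t\to\infty$, and then let $\varepsilon\downarrow0$. By Definition 4.1(1), the upper limit of the ratio is at most $1$. Proposition 6.1 supplies the lower limit. ∎

## 7 Heavy-Tailed Job Sizes: Gittins Is Tail-Optimal

The next lemma holds for every job size distribution.

**Lemma 7.1.** If $0\le a<b<x_{\max}$, then some age $c\in[a,b]$ has Gittins rank
$$r(c)\ge\frac{1}{\overline F(a)}\int_a^b\overline F(v)\,dv.$$

*Proof.* Call the right side $w$, and for $u\ge a$ let
$$H(u)=\int_a^u\overline F(v)\,dv+w\overline F(u).$$
Since $\overline F$ is nonincreasing and right-continuous, $H$ is lower semicontinuous. It therefore attains its minimum over $[a,b]$ at some $c$. For $u>b$ we have $H(u)\ge\int_a^b\overline F=H(a)\ge H(c)$. Thus $H(u)\ge H(c)$ for every $u>c$. This rearranges to $\varphi(c,u)\ge w$, so $r(c)\ge w$. ∎

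*Proof of Theorem 4.5.* By Theorem 4.4, it suffices to check Condition 4.3.

For $a\ge1$, (4.1) gives $r(a)\le m(a)\le Ca/(\alpha-1)$. For $a<1$, we have $r(a)\le m(a)\le\mathbf E[X]/\overline F(1)$. So there is a constant $C_1$ with $w_x\le C_1x$ for all $x\ge1$.

Let $K\ge2$ and $x\ge1$. Given an age interval of length $Kx$, let $[a,b]$ be its right half. Then $b-a=Kx/2$ and $a\ge Kx/2\ge1$, so $b\le2a$. By Lemma 7.1 and (4.1), some $c\in[a,b]$ has
$$r(c)\ge\frac{Kx}{2}\cdot\frac{\overline F(2a)}{\overline F(a)}\ge\frac{Kx}{2^{\beta+1}C}.$$
This exceeds $w_x$ once $K>2^{\beta+1}CC_1$. ∎

## 8 Light-Tailed Job Sizes: Tail Asymptotics of SOAP Policies

In this section $X$ is nicely light-tailed.

**Lemma 8.1.** For $0\le a<x_{\max}$ and $0<b\le x_{\max}$,
$$\mathbf P[W_b+A_a(u)>u\text{ for all }u\in[0,t]]\ge\exp\Bigl(-t\max_{0\le\theta\le\theta_b}(\theta-\kappa_a(\theta))-o(t)\Bigr).$$

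*Proof.* Let $\theta$ attain the maximum and put $\mu=\kappa_a'(\theta)$. Since $\kappa_a'(0)<1$, we have $\theta>0$. Hence $\mu\le1$, with equality unless $\theta=\theta_b$. In either case $\theta_b(1-\mu)=\theta(1-\mu)$.

Fix $\varepsilon>0$, and let $E$ be the event that $|A_a(u)-\mu u|\le\varepsilon t$ for all $u\in[0,t]$. Under the measure with density $\exp(\theta A_a(t)-t\kappa_a(\theta))$, the process $A_a$ on $[0,t]$ is compound Poisson with bounded jumps and mean rate $\mu$. By Kolmogorov's inequality, the probability of $E$ under that measure tends to $1$. So
$$\mathbf P[E]\ge(1-o(1))\exp\bigl(-t(\theta\mu+\theta\varepsilon-\kappa_a(\theta))\bigr).$$
The event in the lemma contains $E\cap\{W_b>(1-\mu+\varepsilon)t\}$. By independence and (F1), its probability is at least $\exp(-t(\theta-\kappa_a(\theta)+(\theta+\theta_b)\varepsilon)-o(t))$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 5.2.* **Upper bound on the tail.** While the tagged job is present, no later arrival can move past age $a^*$, since the tagged job has a lower rank or wins the tie. So $T>t$ implies $W+X+A_{a^*}(t)\ge t$. For $0<\theta<\theta^*$, Chernoff's bound gives
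$$\mathbf P[T>t]\le\mathbf E[e^{\theta W}]\,\mathbf E[e^{\theta X}]\,e^{-t(\theta-\kappa_{a^*}(\theta))}.$$
Both expectations are finite, so $\mathbf P[T>t]\le e^{-tD(a^*)+o(t)}$. With $x_{\max}$ in place of $a^*$, this bound holds for every work-conserving policy.

**Lower bound when $a^*<x_{\max}$.** Suppose $X>a^*$, and let $\tau\le T$ be the time at which the tagged job moves past age $a^*$. By then all earlier jobs have left, and each later job has finished or reached age $a^*$. So $\tau\ge W+A_{a^*}(\tau)$. On the event of Lemma 8.1 with $(a,b)=(a^*,x_{\max})$, this forces $\tau>t$. Hence $\mathbf P[T>t]\ge\overline F(a^*)e^{-tD(a^*)-o(t)}$.

**Lower bound when $a^*=x_{\max}$.** By upper semicontinuity, $r$ has a least maximizer $y$ on each $[0,z]$ with $z<x_{\max}$. As $r$ has no global maximum, $y\uparrow x_{\max}$ when $z\uparrow x_{\max}$.

Suppose $X>y>0$, and let $\tau$ be the time at which the tagged job moves past age $y$. Every other job that has arrived by then has finished or reached age $y$. So $A_y[-s,0]+A_y(\tau)\le s+\tau$ for all $s\ge0$, that is, $\tau\ge W_y+A_y(\tau)$. Lemma 8.1 with $a=b=y$ gives
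$$\limsup_{t\to\infty}-t^{-1}\log\mathbf P[T>t]\le\max_{0\le\theta\le\theta_y}(\theta-\kappa_y(\theta)).$$
Fix $\theta'\in(\theta^*,\bar\theta)$. As $y\uparrow x_{\max}$, we have $\kappa_y\to\kappa$ uniformly on $[0,\theta']$. Since $\kappa(\theta)>\theta$ on $(\theta^*,\theta']$, eventually $\theta_y<\theta'$, and the right side is at most $D(x_{\max})+o(1)$.

**Classification.** We have shown $d(T)=D(a^*)$. The rate $D(0)=\theta^*$ is the largest possible by (F2), and a constant rank function attains it. The rate $D(x_{\max})$ is the smallest possible by the upper bound above, and $r(a)=a$ attains it. For $0<a<x_{\max}$ we have $0<\kappa_a<\kappa$ on $(0,\theta^*]$, so $D(x_{\max})<D(a)<D(0)$. ∎

## 9 Light-Tailed Job Sizes: Classifying Gittins

*Proof of Theorem 5.3.* For fixed $b\le\infty$, the numerator of $\varphi(a,b)$ is positive and continuous in $a$. The denominator is nonnegative and lower semicontinuous. So $\varphi(\cdot,b)$ is upper semicontinuous, and therefore so are $m$ and the Gittins rank $r$.

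We claim that $r$ and $m$ have the same maximizers. We know $r\le m$, and Lemma 7.1 with $b\uparrow x_{\max}$ gives $\sup r\ge m(a)$ for every $a$. Thus $\sup r=\sup m$, and every maximizer of $r$ maximizes $m$. Conversely, if $a$ maximizes $m$, then for all $b>a$,
$$\int_a^b\overline F(u)\,du=m(a)\overline F(a)-m(b)\overline F(b)\ge m(a)\bigl(\overline F(a)-\overline F(b)\bigr),$$
where $m(b)\overline F(b)$ is read as $0$ for $b\ge x_{\max}$. So $r(a)=m(a)=\sup r$, proving the claim.

Now $X\in\mathsf{NBUE}$ exactly when $0$ maximizes $m$, that is, when $a^*=0$. Since $m$ attains its maximum on each $[0,a_0]$, we have $X\in\mathsf{ENBUE}$ exactly when $m$ has a global maximizer, that is, when $a^*<x_{\max}$. Apply Theorem 5.2. ∎

## 10 Conclusion

We return to Question 1.1. For nicely heavy-tailed and nicely light-tailed job sizes, the tail of Gittins is determined by two bounds on its rank: $r\le m$ from above, and Lemma 7.1 from below. In the heavy-tailed case, they show that ranks above $w_x$ occur at least every $Kx$ ages. In the light-tailed case, together with semicontinuity, they locate the worst rank. Neither case requires a formula for the response time distribution.

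## Appendix A The General Criterion for Heavy-Tailed Job Sizes

This appendix is not needed for Gittins. It shows that Section 6 also yields the general criterion of [15]. A *$w$-interval* is an open interval of ages on which $r\le w$.

**Theorem A.1** ([15, Theorem 4.6]). Let $X$ be nicely heavy-tailed. Suppose there are $\zeta,\theta\in[0,\infty)$ and $\eta\in[\max\{1,\zeta+\theta\},\infty]$ such that, for large $x$, every $w_x$-interval $(b,c)$ with $b\ge x$ has $c-b=O(b^\zeta x^\theta)$ and $c=O(x^\eta)$. If
$$\xi:=\zeta+(\theta-1)^+-\frac{(1-\theta)^+}{\eta}<\frac{\alpha-1}{\beta},$$
then the SOAP policy is tail-optimal.

*Proof.* Choose $\gamma\in(0,\alpha-1)$ and $p>\beta$ with $\nu:=\gamma/p\ge\xi$. Note that $0<\nu<1$. From $x\le b=O(x^\eta)$ we get $x^{\theta-1}=O(b^{\xi-\zeta})$. So there are $C_2$ and $x_1\ge1$ such that for $x\ge x_1$, every such interval satisfies
$$c-b\le C_2\,x\,b^\nu.\tag{A.1}$$

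**Lower bound.** Fix $h\ge x_1$. By (A.1), once $X$ is large, $((1-\varepsilon)X,X)$ contains an age $c$ with $r(c)>w_h$. Then (6.1) gives $(1-\varepsilon)X\le(1-\rho+\varepsilon)T+M+O(1)$, and we finish as in Proposition 6.1.

**Upper bound.** We will show that for large $t$, with $x=\max\{X,x_1\}$,
$$\mathbf P[T>t\mid X]=O((x/t)^p).\tag{A.2}$$
Given this, integration by parts and (4.1) yield
$$\mathbf P[T>t,\,X\le\delta t]\le O(t^{-p})\Bigl(1+\int_1^{\delta t}u^{p-1}\overline F(u)\,du\Bigr)\le o(\overline F(t))+O(\delta^{p-\beta})\overline F(t).$$
Since (6.3) holds for every $\delta>0$, letting $\delta\downarrow0$ completes the proof.

To prove (A.2), let $\varepsilon=(1-\rho')/3$. We may assume $x\le\varepsilon t$. Put $h=\inf\{a:r(a)>w_x\}$, so that $h=O(x^{1+\nu})$ by (A.1). The derivation of (6.2) applies with this $h$, except that $R$ need not be at most $h$. Thus $T>t$ implies
$$A_h[-s,t]-\rho'(s+t)\ge\varepsilon t\qquad\text{or}\qquad R\ge\varepsilon(s+t).$$

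*The first event* has probability at most $\mathbf P[S_h\ge\varepsilon t]$. If $h\le\nu\varepsilon t$, then Lemma 6.2 with cutoff $\nu\varepsilon t$ and $n=1/\nu$ bounds this by $O(t^{-p})$. Otherwise $t=O(h)=O(xt^\nu)$, so $t^{-\gamma}=O((x/t)^p)$. Now $S_\infty$ is the workload of a stable M/G/1 with speed $\rho'$, and such a workload has a finite $\gamma$th moment when $\mathbf E[X^{1+\gamma}]<\infty$ ([7]; [3, Chapter X]). Markov's inequality bounds the probability by $O(t^{-\gamma})$, as required.

*On the second event*, an old job enters a $w_x$-interval of length at least $\varepsilon t$ at time $-s$, at some age $b\ge x$. By (A.1), $b\ge b_0:=(\varepsilon t/(C_2x))^{1/\nu}$.

Consider the stationary queue without the tagged job. Whenever a job enters a maximal $w_x$-interval at an age of at least $b_0$, mark the next $\ell/\varepsilon$ units of time, where $\ell$ is the service the job will receive in that interval. Since $s\le R/\varepsilon$, the second event implies that time $0$ is marked. A job of size $y$ marks at most $(y-b_0)^+/\varepsilon$ time in total. By stationarity, time $0$ is marked with probability at most
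$$\frac\lambda\varepsilon\int_{b_0}^\infty\overline F(u)\,du=O(b_0^{-\gamma})=O((x/t)^p).$$
This proves (A.2). ∎
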